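# Private Two-Node Count Monitoring with High Recall Needs Margin Θ(log² W/ε)

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two nodes each count events in a sliding window of length $W$, and a coordinator must decide whether the total crosses a threshold. For fixed $\epsilon\le 1$, a trusted third party can make this decision with $\epsilon$-differential privacy, inverse-polynomial miss probability, and error margin $O(\log W/\epsilon)$. We prove that if the whole transcript must be private against unbounded observers, the optimal worst-case margin is $\Theta(\log^2 W/\epsilon)$. A single reliable alarm thus needs the same order of error as publishing both counts in every round. The lower bound allows arbitrary interaction, a constant false-alert probability, and approximate privacy with inverse-polynomial $\delta$. It also applies to systems that must be correct over polynomially many windows with probability $2/3$. For $2\le k\le W$ nodes and pure privacy, the same requirements force margin $\Omega((\log^2W+\sqrt{k}\log^{3/2}W)/\epsilon)$, which is within a factor $O(\sqrt{\log W})$ of optimal.**

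## I. Introduction

Many monitoring systems exist to answer one question: has some quantity become too large? With sensitive data, it is natural to hope that answering only this question costs much less privacy than reporting the quantity continuously. When one trusted party holds all the data, this hope is justified. The sparse vector technique detects a threshold crossing during $T$ rounds with error $O(\log T/\epsilon)$ [2], whereas publishing a running count requires error $\Omega(\log^2T/\epsilon)$ [3], [4].

Friedman, Sharfman, Keren and Schuster [1] pursued this saving in distributed systems. Each of their nodes privately checks that its statistic stays in a *safe zone*, and pays once for a whole sequence of silent rounds. The system halts after a bounded number of local violations. In their experiments with sliding-window counts, a trusted third party outlasts the distributed system, partly because local changes can cancel in the total. They suggest better violation recovery, prediction models, and replenishing the budget as the window advances.

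We ask whether any such improvement can match the trusted party on all streams. The lower bounds for continual counting do not answer this question, because they need an estimate of the count at every time. A monitor outputs one bit, and its nodes may use hashing or interactive search without ever revealing their counts.

We show that the saving is lost as soon as there are two nodes. For fixed $\epsilon\le1$, window length $W$, and worst-case streams, our contributions are as follows:

- **One alarm.** Consider two-node protocols whose transcripts are private against unbounded observers. If a breach may be missed with probability $W^{-\Theta(1)}$, the optimal margin is $\Theta(\log^2W/\epsilon)$. A trusted party needs only $O(\log W/\epsilon)$ (Theorems 5.1 and 5.2).
- **System lifetime.** The same separation holds if the verdicts for $W^{\Theta(1)}$ windows must all be correct with probability $2/3$. Under pure privacy and with margin $\alpha$ below a small multiple of $\log^2W/\epsilon$, two nodes last for at most $\exp(O(1+\sqrt{\epsilon\alpha}))$ windows. A trusted party lasts for $\lfloor e^{\epsilon\alpha/4}/3\rfloor$ (Section VI-A).
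- **More nodes.** Under pure privacy and either requirement above, $2\le k\le W$ nodes need margin $\Omega((\log^2W+\sqrt k\log^{3/2}W)/\epsilon)$ (Theorem 6.2).

These results are asymptotic, and our constants are far too weak to constrain practical window sizes. We do not settle the case of a single window with constant miss probability.

Section II reviews earlier work. Sections III and IV give the model and tools. Section V proves the main bound, Section VI derives its consequences, and Section VII discusses what remains open.

## II. Related Work

Private continual counting and the binary tree mechanism are due to Dwork et al. [5] and Chan et al. [6]. Bairaktari, Dahl and Larsen [3] and Harrison and Leeman [4] recently proved that this mechanism is optimal. The latter work covers inverse-polynomial $\delta$ as well. Cohen et al. [7] proved a logarithmic lower bound for a centralized threshold monitor. To our knowledge, $\Omega(\log W/\epsilon)$ was the best lower bound for our two-node problem. An argument that also applies to a trusted party cannot improve on it.

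Distributed sums require error of order $\sqrt k$ [8], [9], which gives no asymptotic separation for two nodes. McGregor et al. [10] separated two-party from centralized privacy for other functions, including inner products. Haghifam et al. [11] found a doubly logarithmic separation for a decision problem about one-dimensional threshold classifiers.

Our proof borrows several ideas. Lemma 5.4 adapts the cut-and-paste argument of Bar-Yossef et al. [12]. Median smoothing comes from certified robustness [13]. Locating a record by a random walk down a tree appears in Ghazi et al. [14] and underlies [3], [4]. We analyze our walk by integration by parts, as in score attacks [15]. The new steps are to extract count estimates from a one-bit verdict with the help of side information, and then to prevent that side information from masking the protocol's privacy loss.

## III. Scenario and Goals

Consider $k$ e-mail providers that want to know when their combined spam volume is too high, as in the count experiment of [1]. In round $t$, node $i$ receives a bit $S_i(t)$. The global count is
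$$N(t)=\sum_{i=1}^k\ \sum_{t-W<t'\le t}S_i(t').$$
We use sums, so our margins should be divided by $k$ for comparison with the averages in [1]. We fix the threshold at $W$. For two nodes, this is half of the messages in their windows.

The system runs for $T=(J+1)W$ rounds. For $1\le j\le J$, *epoch* $j$ consists of rounds $jW+1,\ldots,(j+1)W$. At the end of each epoch the coordinator announces a verdict, either *clear* or *alarm*. A real-time monitor can also supply these verdicts, so our lower bounds apply to it.

### A. Threat Model and Privacy Goals

The *transcript* $\pi$ consists of all messages, shared randomness and verdicts. Its part up to round $t$ depends only on the bits received by then. As in [1], a node does not trust the coordinator or the other nodes, who together see the entire transcript. We use two properties.

**(P1) Product form.** There are nonnegative functions $a_{i,\pi}$ such that $\Pr[\pi\mid S_1,\ldots,S_k]=\prod_i a_{i,\pi}(S_i)$.

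**(P2) $(\epsilon,\delta)$-privacy.** If inputs $S,S'$ differ in one bit, then $\Pr[\pi\in E\mid S]\le e^\epsilon\Pr[\pi\in E\mid S']+\delta$ for every event $E$.

Every protocol satisfies (P1): multiply the conditional probabilities of the messages and group them by sender. Privacy is *pure* if $\delta=0$. We write sums over transcripts, which become integrals for real-valued messages. For a trusted third party, only the verdicts are observed, and (P1) need not hold.

### B. Performance Goals

An epoch is *safe* if $N(t)\le W$ throughout it. It is *breached* if $N(t)\ge W+\alpha$ in one of its rounds, where $\alpha>0$ is the *margin*. An alarm on a safe epoch is a *false alert*, and a clear verdict on a breached epoch is a *miss*. All other verdicts are correct. Error probabilities are taken over the protocol's coins, for the worst input fixed in advance.

## IV. Background

### A. Tree Vectors

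Let $n=2^H$. Consider the binary tree of dyadic intervals of $\{0,\ldots,n-1\}$. For $x\in\mathbb R^n$, let $Rx\in\mathbb R^{2n-2}$ list the sums of $x$ over all intervals other than the root. Norms $|\cdot|$ are Euclidean. Each unit vector $e_u$ has $|Re_u|=\sqrt H$, so $|Rp|\le\sqrt H$ for every probability vector $p$.

For $0\le t\le n$, split $\{0,\ldots,t-1\}$ into at most $H$ of these intervals, and let $\ell_t$ add the corresponding coordinates. Then
$$\ell_t(Rx)=\sum_{u<t}x_u,\qquad |\ell_t|^2\le H.$$

### B. Gaussian Tools

We use three standard facts, where $\xi$ is a standard Gaussian vector in $\mathbb R^d$.

**(G1)** $\Pr[|\xi|>\sqrt d+\sqrt{2a}]\le e^{-a}$.

**(G2)** The largest absolute value among $n$ centered Gaussians of variance at most $V$ has mean at most $\sqrt{2V\ln(2n)}$.

**(G3)** $\Pr[\eta+\sigma\xi\in E]^2\le e^{|\eta|^2/\sigma^2}\Pr[\sigma\xi\in E]$, by Cauchy–Schwarz.

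We also need the usual bounds for lattice Gaussians (cf. [16]).

*Lemma 4.1:* Let $\omega(b)=\exp(-|b|^2/(16\sigma^2))$ and $\Omega_0=\sum_{\Delta\in\mathbb Z^n}\omega(R\Delta)$. For every vector $\theta$, every $a\ge0$, and either sign,
$$\sum_\Delta\omega(R\Delta-\theta)\le\Omega_0,\qquad \sum_{\Delta:\ \pm\ell_t(R\Delta-\theta)\ge a}\omega(R\Delta-\theta)\le\Omega_0\, e^{-a^2/(16\sigma^2H)}.$$
Moreover, $\sum_\Delta|\Delta_u|\,\omega(R\Delta)\le3\sigma\Omega_0$ for every $u$.

*Proof:* A component of $\theta$ orthogonal to the range of $R$ only decreases the first sum. Within that range, Poisson summation shows that the sum is largest at $\theta=0$, since a Gaussian has a positive Fourier transform. Completing the square now gives
$$\sum_\Delta\omega(R\Delta-\theta)e^{\langle\mu,R\Delta-\theta\rangle}\le\Omega_0\, e^{4\sigma^2|\mu|^2}$$
for all $\mu$. The Chernoff bound gives the second claim. Taking $\theta=0$ and $\mu\to0$ shows that each coordinate has second moment at most $8\sigma^2$, which gives the third. ■

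## V. The Optimal Margin for Two Nodes

### A. Baseline Algorithms

*Theorem 5.1 (Upper bounds):* Let $0<\beta\le1/3$. Under pure $\epsilon$-privacy, all $J$ verdicts can be made correct with probability $1-\beta$. A trusted party achieves this with margin $(4/\epsilon)\ln(J/\beta)$. Without one, $k$ nodes achieve it with margin $O(\sqrt k\,\log W\log(T/\beta)/\epsilon)$.

*Proof:* A bit affects at most two epochs. The trusted party adds Laplace noise of scale $2/\epsilon$ to each epoch's maximum count and compares the result with $W+\alpha/2$. A union bound gives the first claim.

For the second, each node runs the binary tree mechanism [5], [6] on consecutive groups of $W$ rounds. The error in $N(t)$ is a sum of $m=O(k\log W)$ independent Laplace variables of scale $b=O(\log W/\epsilon)$. By Bernstein's inequality, it is $O(b(\sqrt{mL}+L))$ except with probability $e^{-L}$. Take $L=\ln(T/\beta)$. ■

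### B. Lower Bound Outline

*Theorem 5.2 (Lower bound):* There are absolute constants $c,C>0$ with the following property. Suppose that
$$\lambda=\min\{\ln(\epsilon W),\ \ln(1/\beta),\ \ln(\epsilon/\delta)\}\ \ge\ C\max\{1,\epsilon\},$$
where the last term in the minimum is infinite if $\delta=0$. Let a two-node protocol for one epoch satisfy (P1) and (P2), with false-alert probability at most $1/3$ and miss probability at most $\beta$. Then $\alpha\ge c\lambda^2/\epsilon$.

For fixed $\epsilon$, $\beta=W^{-\Theta(1)}$ and $\delta\le W^{-\Omega(1)}$, this matches Theorem 5.1.

The proof uses streams on which the two local counts almost cancel. Product form implies that a clear verdict, together with a noisy copy of the data, determines every prefix sum with very high confidence. That noisy copy leaks more than the protocol does, so the counting lower bounds cannot be applied to the pair. We therefore make each estimate ignore a few directions of the copy, and limit its sensitivity to the others. A walk down the tree then exposes more privacy loss than (P2) allows.

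Set $D=200$ and $B=2^{D-2}$. Let $H=Dh$ be the largest multiple of $D$ not exceeding $\lambda/8$, and let $n=2^H$. Define
$$s=\frac{h}{480\epsilon},\quad \sigma=\frac{s}{320D},\quad \sigma'=320Ds,\quad A=20\sigma H=\frac{sh}{16},$$
and put $A_0=\lceil4\sigma H\rceil$ and $M=\lceil6nH/\epsilon\rceil$. For large enough $C$ we have $h\ge1$, $\sigma H\ge1$, $\beta\le e^{-8H}$, and
$$A_0\le nM\le W/2,\qquad M\ge6n\sigma,\qquad \max\Big\{\frac{H}{2\sigma^2},\ 3n\delta,\ \frac{4n}M\Big\}\le\epsilon.\tag{1}$$
For the rest of this section, assume that $\alpha\le3\sigma H$. Since $\sigma H=\Omega(\lambda^2/\epsilon)$, it suffices to derive a contradiction.

A *stage-$j$ block* is a tree interval of depth $jD$, for $0\le j\le h$. If $j<h$, call its first three quarters $G_1,G_2,G_3$, from left to right. Each quarter contains $B$ blocks of the next stage. Let $\phi_G$ be the uniform distribution on a quarter $G$. *Layer* $i$ consists of the intervals of depths $(i-1)D+1,\ldots,iD$, and $\eta_i$ denotes the part of a vector $\eta$ in that layer.

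### C. The Hard Streams

Encode $x\in\{0,\ldots,M\}^n$ as $n$ strings of length $M$, where string $u$ has $x_u$ ones followed by zeros. A pair $(x,x')$ defines two streams of length $2W$:

- Node 1 receives $nM+A_0$ zeros, and then ones until round $W$. It next receives the encoding of $x$, followed by zeros.
- Node 2 receives the encoding of $x'$, then its bitwise complement, and then zeros.

Write $\Delta=x-x'$. For $0\le t\le n$,
$$N(W+tM)=W-A_0+\ell_t(R\Delta).$$
The count is monotone between consecutive such rounds and does not increase after the last one. Hence the epoch is safe if $\ell_t(R\Delta)\le4\sigma H$ for all $t$. It is breached if $\ell_t(R\Delta)\ge8\sigma H$ for some $t$. Adding $e_u$ to both $x$ and $x'$ changes three bits.

Draw $(x,x')$ with probability $\omega(R\Delta)/\Omega_1$, where $\Omega_1$ is the normalizing constant, and run the protocol to obtain $\pi$. With independent standard Gaussian vectors $\xi_0,\xi,\xi'$, define
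$$z=\tfrac12R(x+x')+\sigma\xi_0,\qquad w=z+\sigma\xi,\qquad y=z+\sigma'\xi'.$$
These vectors exist only in the analysis. We write $f$ for the density of $(\pi,y,w)$ and its marginals, and $\psi$ for those of $(\pi,y,z)$. Transcripts of probability zero are discarded.

*Lemma 5.3:* We have $\Omega_1\ge(M+1)^n\Omega_0/2$, and the verdict is clear with probability at least $1/2$.

*Proof:* The number of pairs with difference $\Delta$ is at most $(M+1)^n$ and at least $(M+1)^n(1-\sum_u|\Delta_u|/(M+1))$. Lemma 4.1 and $M\ge6n\sigma$ give the first claim. The epoch therefore fails to be safe with probability at most $2ne^{-H}\le1/4$. A safe epoch is cleared with probability at least $2/3$. ■

### D. From One Verdict to Many Estimates

The next lemma is the only step in the proof of Theorem 5.2 that uses (P1).

*Lemma 5.4:* If $|\ell_t(\theta)|\ge A$ for some $t$, then
$$\sum_{\pi\text{ clear}}\int\sqrt{f(\pi,w)f(\pi,w+\theta)}\,dw\le3e^{-4H}.$$

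*Proof:* By symmetry, assume $\ell_t(\theta)\ge A$. The parallelogram identity gives
$$\frac{|R\Delta|^2}{16\sigma^2}+\frac{|w-R(x+x')/2|^2}{4\sigma^2}=\frac{|Rx-w|^2+|Rx'-w|^2}{8\sigma^2}.$$
Thus $f(\pi,w)=F_{1,\pi}(w)F_{2,\pi}(w)$, where $F_{i,\pi}(w)$ is a fixed constant times $\sum_xa_{i,\pi}(x)e^{-|Rx-w|^2/(8\sigma^2)}$. Define
$$I(\theta)=\sum_{\pi\text{ clear}}\int F_{1,\pi}(w+\theta)F_{2,\pi}(w)\,dw.$$
By Cauchy–Schwarz, the quantity in the lemma is at most $\sqrt{I(\theta)I(-\theta)}$. The same identity, with $Rx-\theta$ in place of $Rx$, gives
$$I(\theta)=\frac1{\Omega_1}\sum_{x,x'}\Pr[\text{clear}\mid x,x']\,\omega(R\Delta-\theta).$$

Lemmas 4.1 and 5.3 imply $I(-\theta)\le2$. In $I(\theta)$, the pairs with $\ell_t(R\Delta)\ge8\sigma H$ are breached, so they contribute at most $2\beta$. The other pairs satisfy $\ell_t(\theta-R\Delta)\ge12\sigma H$, so they contribute at most $2e^{-9H}$. Hence $I(\theta)I(-\theta)\le8e^{-8H}$. ■

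For a leaf $t$, let $K_t$ be the span of the vectors $R\phi_G$, where $G$ ranges over the first three quarters of the non-leaf blocks containing $t$. Its dimension $d$ is at most $3h$. Let $w^\perp$ be the component of $w$ orthogonal to $K_t$.

Estimate $\ell_t(w)$ by its conditional median $g_t(\pi,y,w^\perp)$, and call the error
$$Z_t(w)=\ell_t(w)-g_t(\pi,y,w^\perp).$$
We suppress the dependence on $(\pi,y)$ from now on. Since the estimate ignores $K_t$,
$$Z_t(w+\theta)=Z_t(w)+\ell_t(\theta)\qquad(\theta\in K_t).\tag{2}$$

*Lemma 5.5:* For every leaf $t$, $\Pr[\text{clear and }|Z_t(w)|>A]\le10e^{-3H}$.

*Proof:* Let $w+\theta$, with $\theta\in K_t$, be a conditionally independent copy of $w$ given $(\pi,y,w^\perp)$. Both $w-y$ and $w+\theta-y$ are centered Gaussians with covariance $(\sigma^2+\sigma'^2)I$. Applying (G1) to their projections on $K_t$ shows that $|\theta|\le10\sigma'\sqrt H$, except with probability $2e^{-3H}$.

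The $K_t$-component of $\sigma\xi$ is independent of $(\pi,y,z,w^\perp)$. Therefore the conditional density of the $K_t$-component of $w$ is at most $(\sqrt{2\uppi}\,\sigma)^{-d}$, where $\uppi$ is the circle constant. The joint density of $(\pi,y,w,\theta)$ is consequently at most
$$(\sqrt{2\uppi}\,\sigma)^{-d}\min\{f(\pi,y,w),\,f(\pi,y,w+\theta)\}.$$
The integral of this minimum over $y$ is at most $\sqrt{f(\pi,w)f(\pi,w+\theta)}$.

Comparison with a Gaussian density shows that the ball of radius $10\sigma'\sqrt H$ in $K_t$ has volume at most $e^{H/2}(\sqrt{2\uppi}\cdot10\sigma')^d$. Lemma 5.4 now yields
$$\Pr[\text{clear and }|\ell_t(\theta)|>A]\le2e^{-3H}+e^{H/2}(10\sigma'/\sigma)^{3h}\cdot3e^{-4H}\le5e^{-3H}.$$
The last step uses $3\ln(10\sigma'/\sigma)<74<D/2$.

Finally, the copy falls on either specified side of the median with conditional probability at least $1/2$. This costs a factor of two. ■

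### E. Limiting the Effect of Side Information

Let $\bar Z_t(z)$ be the median of $Z_t(z+\sigma\xi)$ over $\xi$. It also satisfies (2). For $t=0$, all these functions vanish. For $t>0$, the functional $\ell_t$ is nonzero on $K_t$. The distributions defining $g_t$ and $\bar Z_t$ then have positive densities and vary continuously, so both medians are unique and continuous.

Call $(\pi,y,z)$ *good* if $\pi$ is clear and $\Pr_\xi[|Z_t(z+\sigma\xi)|>A]<e^{-H}/4$ for every leaf $t$. Lemma 5.5, Markov's inequality and a union bound give
$$\Pr[\text{clear but not good}]\le40e^{-H}.\tag{3}$$
By (G3), every good triple satisfies
$$|\bar Z_t(z+\eta)|\le A\quad\text{for all leaves }t\text{ and all }|\eta|\le\sigma\sqrt H.\tag{4}$$

Let $\hat Z_t$ be $\bar Z_t$ clipped to $[-2A,2A]$, and put $\kappa=4A/(\sigma^2H)=80/\sigma$. For $0\le j\le h$, define the sup-convolutions
$$V_{j,t}(z)=\max_\eta\big[\hat Z_t(z+\eta)-Q_j(\eta)\big],\qquad Q_j(\eta)=\kappa\sum_{i=1}^h\big(1+\min\{1,2^{j-i}\}\big)|\eta_i|^2.$$
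The penalties increase with $j$:
$$Q_{j+1}(\eta)-Q_j(\eta)=\kappa\sum_{i>j}2^{j-i}|\eta_i|^2.\tag{5}$$
In particular, $V_{j+1,t}\le V_{j,t}$.

A maximizer $\eta^*$ has $Q_j(\eta^*)\le4A$, so $|\eta^*|\le\sigma\sqrt H$. By (4), $|V_{j,t}(z)|\le A$ at good triples. Also, for every $z$ and $\zeta$,
$$V_{j,t}(z+\zeta)\ge V_{j,t}(z)+Q_j(\eta^*)-Q_j(\eta^*-\zeta).$$
It follows that $V_{j,t}$ is Lipschitz with constant $4\kappa\sigma\sqrt H=320\sqrt H$. Wherever it is differentiable, its gradient is $\nabla Q_j(\eta^*)$.

Let $G$ be a quarter of a stage-$j$ block. Call a distribution on $G$ *spread* if it gives mass $1/B$ to each stage-$(j+1)$ block in $G$, and mass at most $B^{-m}$ to each stage-$(j+m)$ block. For example, $\phi_G$ is spread. The next lemma says that, unless raising the penalty lowers $V$ substantially, all spread distributions affect it almost as $\phi_G$ does.

*Lemma 5.6:* Let $(\pi,y,z)$ be good, and let $t$ lie in a stage-$j$ block $v$ with $j<h$. Suppose that $V_{j+1,t}$ is differentiable at $z$ and $V_{j,t}(z)-V_{j+1,t}(z)\le2s$. If $p$ is spread on one of the first three quarters $G$ of $v$, then
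$$\big|\langle\nabla V_{j+1,t}(z),Rp\rangle-\ell_t(R\phi_G)\big|\le1/8.$$

*Proof:* Let $\eta^*$ attain $V_{j+1,t}(z)$. By (4), clipping is inactive near $z+\eta^*$. Hence (2) gives $V_{j+1,t}(z+\theta)\ge V_{j+1,t}(z)+\ell_t(\theta)$ for all small $\theta\in K_t$. The gradient therefore agrees with $\ell_t$ on $K_t$, which contains $R\phi_G$.

It remains to bound the inner product with $\zeta=R(p-\phi_G)$. This vector vanishes on layers up to $j+1$. Consider layer $i=j+1+m$, with $m\ge1$. Each of its intervals has mass at most $B^{-m}$ under both distributions. Summing squares over its $D$ depths gives $|\zeta_i|^2\le2DB^{-m}$.

Using $\eta^*$ as a candidate for $V_{j,t}$ shows that $Q_{j+1}(\eta^*)-Q_j(\eta^*)\le2s$. By (5), $|\eta_i^*|^2\le2^{m+2}s/\kappa$. The gradient thus has norm at most $4\kappa|\eta_i^*|\le8\sqrt{\kappa s}\,2^{m/2}$ on layer $i$. Since $\kappa s=25600D$,
$$|\langle\nabla V_{j+1,t}(z),\zeta\rangle|\le8\sqrt{2\kappa sD}\sum_{m\ge1}(2/B)^{m/2}\le\frac{5120D}{\sqrt B}\le\frac18.\qquad\blacksquare$$

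### F. A Walk Down the Tree

Fix $(\pi,y,z)$. The walk starts at the root and descends one stage at a time. Each block $v$ has a *ceiling* $r_v=A-sb_v$, where $b_v$ counts the second quarters entered on the path to $v$.

At a stage-$j$ block $v$ with $j<h$, put
$$U_v(z)=\max_{t\in G_2}V_{j+1,t}(z).$$
Call $(r_v-U_v(z))/s$ the *slack*, and let $a$ be the slack clipped to $[0,2]$. The walk chooses $G_1,G_2,G_3$ with respective probabilities
$$P_{v,1}=1-\frac a2,\qquad P_{v,2}=\frac{(a-1)_+}{4},\qquad P_{v,3}=1-P_{v,1}-P_{v,2}.$$
It then moves to a uniformly random next-stage block in the chosen quarter.

Let $p_u(z)$ be the probability that the walk ends at leaf $u$. This is a bounded Lipschitz function of $z$. Define
$$\Phi(\pi,y,z)=\sum_u\langle\nabla p_u(z),Re_u\rangle.$$
This quantity measures how strongly an extra event attracts the walk to its own position.

*Lemma 5.7:* For every $(\pi,y)$ and almost every $z$, we have $|\Phi|\le400Hh/s$. If the triple is also good, then $\Phi\ge h/(16s)$.

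*Proof:* By Rademacher's theorem, we may assume that all the functions involved are differentiable at $z$. We may also assume that $\nabla U_v(z)=0$ whenever the slack at $v$ is $0$, $1$ or $2$. Indeed, the gradient of a Lipschitz function vanishes almost everywhere on each level set.

Let $p^{v,i}$ be the distribution of the final leaf when the walk continues from quarter $G_i$ of $v$. It is spread. The product rule gives
$$\Phi=\sum_v\Pr[\text{the walk visits }v]\sum_{i=1}^3\langle\nabla P_{v,i},Rp^{v,i}\rangle,\tag{6}$$
where $v$ ranges over non-leaf blocks. As functions of the slack, the three probabilities have Lipschitz constants summing to $5/4$. Each inner sum is therefore at most $400H/s$ in absolute value. This proves the first claim.

Now let the triple be good.

**The ceiling is respected.** Every stage-$j$ block $v$ visited with positive probability satisfies $\max_{t\in v}V_{j,t}\le r_v$. This holds at the root. A step through $G_1$ or $G_3$ preserves it, because $V_{j+1,t}\le V_{j,t}$. A step through $G_2$ requires slack greater than one, so $U_v<r_v-s$.

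**Large slack is limited.** Since $V_{j,t}\ge-A$, the walk enters at most $2A/s=h/8$ second quarters. Whenever the slack exceeds two, it enters one with probability $1/4$. The expected number of such stages is thus at most $h/2$. They contribute zero to (6).

**Small slack contributes.** Suppose that the slack at a visited block $v$ is at most two, and let $t\in G_2$ attain $U_v$. Then $\nabla U_v=\nabla V_{j+1,t}$, and
$$V_{j,t}-V_{j+1,t}\le r_v-U_v\le2s.$$
The value $\ell_t(R\phi_{G_i})$ is $1$ for $i=1$, lies in $[0,1]$ for $i=2$, and is $0$ for $i=3$. Writing $q_i=\langle\nabla U_v,Rp^{v,i}\rangle$, Lemma 5.6 gives
$$q_1\ge7/8,\qquad q_2\le9/8,\qquad q_3\le1/8.$$
In particular $\nabla U_v\ne0$, so the slack lies in $(0,1)$ or $(1,2)$. The inner sum in (6) is, respectively,
$$\frac{q_1-q_3}{2s}\qquad\text{or}\qquad\frac{2q_1-q_2-q_3}{4s}.$$
Both are at least $1/(8s)$, and at least $h/2$ stages contribute in expectation. ■

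### G. Privacy Accounting

*Lemma 5.8:* $\mathbb E\max_u\big(-\langle\nabla_z\ln\psi(\pi,y,z),Re_u\rangle\big)_+\le9\epsilon$.

*Proof:* Since $y=z+\sigma'\xi'$,
$$\nabla_z\ln\psi(\pi,y,z)=\nabla_z\ln\psi(\pi,z)+\xi'/\sigma'.$$
By (G2), the second term contributes at most $2H/\sigma'=3\epsilon$.

The function $\psi(\pi,\cdot)$ is a mixture of Gaussians with covariance $\sigma^2I$. Hence $\ln\psi(\pi,z)+|z|^2/(2\sigma^2)$ is convex. With $\rho_u=\psi(\pi,z-Re_u)/\psi(\pi,z)$, convexity and (1) give
$$-\langle\nabla_z\ln\psi(\pi,z),Re_u\rangle\le\ln\rho_u+\frac H{2\sigma^2}\le4\epsilon+(e^{-3\epsilon}\rho_u-1)_+.$$
The expectation of the last term is
$$\sum_\pi\int\big(e^{-3\epsilon}\psi(\pi,z-Re_u)-\psi(\pi,z)\big)_+\,dz.$$

Match the component $(x,x')$ of the first mixture with the component $(x+e_u,x'+e_u)$ of the second. They have the same prior weight and the same Gaussian center. Their streams differ in three bits, so three applications of (P2) give
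$$\sum_\pi\big(e^{-3\epsilon}\Pr[\pi\mid x,x']-\Pr[\pi\mid x+e_u,x'+e_u]\big)_+\le3\delta.$$
The unmatched components have $x_u=M$ or $x'_u=M$. Their total weight is at most $4/M$ by Lemma 5.3. Summing over $u$ gives $n(3\delta+4/M)\le2\epsilon$. The total is at most $3\epsilon+4\epsilon+2\epsilon$. ■

*Proof of Theorem 5.2:* Lemmas 5.3 and 5.7, inequality (3), and $H\ge200$ imply
$$\mathbb E[\mathbf 1_{\rm clear}\Phi]\ge\Big(\frac12-40e^{-H}\Big)\frac h{16s}-40e^{-H}\frac{400Hh}s\ge\frac h{40s}=12\epsilon.$$
For fixed $(\pi,y)$, the density $\psi(\pi,y,\cdot)$ is a finite Gaussian mixture, and each $p_u$ is bounded and Lipschitz. We may therefore integrate by parts in $z$:
$$\mathbb E[\mathbf 1_{\rm clear}\Phi]=-\mathbb E\Big[\mathbf 1_{\rm clear}\sum_up_u(z)\langle\nabla_z\ln\psi(\pi,y,z),Re_u\rangle\Big]\le9\epsilon.$$
The last step uses Lemma 5.8 and $\sum_up_u=1$. This contradiction shows that $\alpha>3\sigma H$. ■

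## VI. Additional Trade-offs

### A. System Lifetime

A small miss probability need not be assumed separately. A long-running system must achieve it in some epoch.

*Theorem 6.1:* Let $J\ge3$. Suppose that a two-node $(\epsilon,\delta)$-private protocol gives $J$ correct verdicts with probability at least $2/3$ on every input. If
$$\lambda=\min\{\ln(\epsilon W),\ \ln J,\ \ln(2\epsilon/(3\delta))\}\ge C\max\{1,\epsilon\},$$
then $\alpha\ge c\lambda^2/\epsilon$.

*Proof:* Take $m=\lceil J/2\rceil$ consecutive segments of $2W$ rounds. Whether the epoch ending a segment is safe or breached depends only on that segment's input.

Choose the inputs one segment at a time. Let $E_i$ be the event that the verdicts ending the first $i$ segments are correct. Choose the input of segment $i$ to maximize the error probability of its final verdict conditional on $E_{i-1}$. Call this maximum $\beta_i$. Then $\prod_i(1-\beta_i)\ge2/3$, so some $i$ has $\beta_i\le\ln(3/2)/m\le1/J$.

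For this $i$, fix the earlier inputs and condition the transcript through segment $i$ on $E_{i-1}$. This is an event on transcripts. Its probability is at least $2/3$ and does not depend on segment $i$. Conditioning therefore preserves (P1), and preserves (P2) with $3\delta/2$ in place of $\delta$. Both error probabilities are now at most $1/J$, so Theorem 5.2 applies. ■

For example, take $\delta=0$, $\epsilon\le1$, $\ln(\epsilon W)\ge C$ and $\alpha<c\ln^2(\epsilon W)/\epsilon$. Theorem 6.1 gives $\ln J\le\max\{C,\sqrt{\epsilon\alpha/c}\}$. With the same margin, the trusted party of Theorem 5.1 lasts for $\lfloor e^{\epsilon\alpha/4}/3\rfloor$ epochs.

### B. Number of Nodes

We reduce to two nodes by assigning each bit to a secret random node. This is a form of privacy amplification by shuffling or random allocation [17], [18]. We include the calculation because our protocols are interactive.

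*Theorem 6.2:* Fix $\gamma>0$, and let $W$ be sufficiently large. Let $W^{-1/4}\le\epsilon\le1$ and $2\le k\le W$. Suppose that a purely $\epsilon$-private $k$-node protocol satisfies one of the following:

- On one epoch, its false-alert probability is at most $1/3$ and its miss probability is at most $W^{-\gamma}$.
- Over $J\ge W^\gamma$ epochs, all its verdicts are correct with probability at least $2/3$.

Then $\alpha=\Omega_\gamma\big((\log^2W+\sqrt k\log^{3/2}W)/\epsilon\big)$.

*Proof:* Giving zero streams to all but two nodes yields the first term. Put $g=\lfloor k/2\rfloor$ and $L=\ln W$. If $g<64L$, the first term already implies the claim, so assume $g\ge64L$.

Let each of two nodes simulate $g$ of the original nodes, and give any remaining node zeros. In every round, each of the two passes its bit to a secret, uniformly random member of its group. The other members receive zero. The global count is unchanged, and the resulting transcript satisfies (P1).

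To check privacy, consider one bit and fix all other allocations. For a subset $I$ of its group, let $P_I$ be the transcript distribution when exactly the members of $I$ receive a one in that round. Put $r_i=P_{\{i\}}/P_\emptyset$, so that $|r_i-1|\le2\epsilon$. By (P1), $P_I=P_\emptyset\prod_{i\in I}r_i$. Each such product of ratios has mean one under $P_\emptyset$, and expanding gives
$$\mathbb E_{P_\emptyset}\prod_{i=1}^g\big(1+\mu(r_i-1)\big)=1\qquad\text{for every real }\mu.$$

The likelihood ratio for the simulated bit is $\bar r=g^{-1}\sum_ir_i$. Take $\mu=\pm\sqrt{L/g}/(2\epsilon)$, and use $1+a\ge e^{a-a^2}$ for $|a|\le1/2$. We obtain $\mathbb E_{P_\emptyset}e^{\mu g(\bar r-1)}\le e^L$, and hence
$$P_\emptyset\big[|\bar r-1|>4\epsilon\sqrt{L/g}\big]\le2/W.$$
Since also $\bar r\le e$, the two-node protocol is $(\epsilon',6/W)$-private with $\epsilon'=8\epsilon\sqrt{L/g}\le1$. Theorem 5.2 or 6.1 applies with $\lambda=\Omega_\gamma(L)$. It gives $\alpha=\Omega_\gamma(L^2/\epsilon')$, as required. ■

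## VII. Discussion and Future Work

Safe zones save privacy on streams whose local statistics rarely move far. Our results show that, at high recall, this saving cannot extend to all streams, even for one count at two nodes. No choice of zones, prediction model, recovery procedure or budget replenishment improves the worst-case margin of two independent binary tree mechanisms by more than a constant factor.

The threat model matters. With computational privacy, secure two-party computation can emulate the trusted party [10], and our lower bound does not apply.

Two questions remain. For large $k$, Theorems 5.1 and 6.2 differ by a factor of up to $O(\sqrt{\log W})$. For a single epoch with constant miss probability, Lemma 5.4 is too weak to produce estimates at all leaves, and we do not know whether margin $o(\log^2W/\epsilon)$ is possible.

## References

[1] A. Friedman, I. Sharfman, D. Keren, and A. Schuster, "Privacy-preserving distributed stream monitoring," in *NDSS*, 2014.

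[2] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[3] K. Bairaktari, M. E. Dahl, and K. G. Larsen, "The binary tree mechanism is optimal for differentially private continual counting," arXiv:2607.00876, 2026.

[4] C. Harrison and E. Leeman, "Tight lower bounds for differentially private continual counting," arXiv:2609.17650, 2026.

[5] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *STOC*, 2010.

[6] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," in *ICALP*, 2010.

[7] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer, "Lower bounds for differential privacy under continual observation and online threshold queries," in *COLT*, 2024.

[8] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: Simultaneously solving how and what," in *CRYPTO*, 2008.

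[9] T.-H. H. Chan, E. Shi, and D. Song, "Optimal lower bound for differentially private multi-party aggregation," in *ESA*, 2012.

[10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *FOCS*, 2010.

[11] M. Haghifam, K. K. Patel, A. Blum, G. Fanti, and J. Ziani, "Should we combine our data? Algorithms and limits for privately assessing data sharing," arXiv:2611.03599, 2026.

[12] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *JCSS*, vol. 68, no. 4, 2004.

[13] P. Chiang et al., "Detection as regression: Certified object detection with median smoothing," in *NeurIPS*, 2020.

[14] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and K. Wu, "On differentially private counting on trees," in *ICALP*, 2023.

[15] T. T. Cai, Y. Wang, and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," preprint, 2023.

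[16] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Mathematische Annalen*, vol. 296, 1993.

[17] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," in *SODA*, 2019.

[18] V. Feldman and M. Shenfeld, "Privacy amplification by random allocation," preprint, 2025.
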